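\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Est}{\mathcal E}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\BigO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Dynamic estimation with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of tracking a linear function along a slowly varying sequence depends on how much of the sequence can be stored.
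The recent algorithm of \citet{gks} stores one past element and pays for the path length.
For diffusive sequences, the path length is polynomially larger than the $p$-variation $\Gamma$, the largest sum of $p$th powers of increments along a subsequence.
We determine how much of this gap can be recovered in their framework.
For every fixed $p>1$ and number $s$ of stored elements, the optimal budget for $m$ steps, small error $\epsilon$, and failure probability $\delta$ is
\[
\Theta\left(\frac{m^{\kappa}\,\Gamma^{1-\kappa}}{\epsilon^2}\log\frac m\delta\right),
\qquad\text{where}\qquad
\frac1\kappa=1+2\sum_{j=1}^s\frac1{(p-1)^j}.
\]
The lower bound holds in Euclidean space against adaptive, randomized algorithms that may store arbitrary time-varying linear combinations of past elements.
For a random walk, the $m^{1/2}$ cost of the path-length bound thus improves to $m^{1/3}$ with no extra memory, and no further.
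Moreover, path length is the only $p$-variation that controls the cost under bounded memory.
We obtain matching bounds for trace estimation when the matrices may react to past probes, and for Monte Carlo integration and classifier evaluation from fresh samples.
\end{abstract}

\section{Introduction}

When a system changes gradually, its current state can be measured cheaply by comparing it with an earlier one.
This principle underlies methods for tracking Hessian traces during training~\citep{dm,wzz}, and \citet{gks} recently turned it into a general framework.
Given an estimator whose noise scales with the norm of its input, they track a linear map along $v_1,\dots,v_m$ at a leading cost of $\epsilon^{-2}\sum_i\|v_i-v_{i-1}\|$, up to a logarithm.
Such comparisons require the earlier state to be kept, and it may be as large as a whole neural network.
Their algorithm keeps only $v_{i-1}$.

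We ask how far this path-length bound can be improved, and how much storage an improvement needs.
There is room for improvement whenever successive steps do not line up.
A walk of $m$ orthogonal steps of size $m^{-1/2}$ has path length $\sqrt m$, although its squared increments along any subsequence sum to at most one.
The same gap occurs for the errors of a classifier that changes a $1/m$ fraction of its predictions at each step.
We give the optimal cost in terms of the $p$-variation, for every $p>1$ and every fixed amount of storage:

\begin{enumerate}[leftmargin=*]
\item \textbf{Lower bound:}
Any algorithm that stores $s$ linear combinations of past elements needs a budget of order $m^\kappa\Gamma^{1-\kappa}\epsilon^{-2}\log\frac m\delta$ (Theorem~\ref{thm:lower}).
This is our main result.
It allows adaptive choices of what to store and what to query, and unlimited memory for query results.
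\item \textbf{Matching algorithm:}
Storing $s$ elements of the sequence itself attains this bound, including its logarithm (Theorem~\ref{thm:upper}).
Already for $s=1$, the exponent of $m$ drops from $\frac{p-1}p$ to $\frac{p-1}{p+1}$.
\item \textbf{Memory thresholds:}
Removing the polynomial dependence on $m$ takes $\Theta(\log\log m)$ stored elements for $1<p<2$, and $\Theta(\log m/\log\log m)$ for $p=2$ (Corollary~\ref{cor:threshold}).
\item \textbf{Applications:}
The same tradeoff is optimal for trace estimation with unrestricted matrix-vector products when the sequence can react to past probes (Section~\ref{sec:trace}).
It is also optimal for integration and for tracking classifier accuracy from fresh samples (Section~\ref{sec:integration}).
\end{enumerate}

\textbf{Related Work.}
\citet{dm} introduced the damped recursion that \citet{gks} extend, and gave a conditional lower bound.
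\citet{wzz} proved unconditional lower bounds and gave a binary tree algorithm, which uses logarithmically many earlier matrices.
These lower bounds are stated in terms of step sizes and do not involve storage.
Our algorithm combines the damped recursion with nested reference points, an idea from multilevel Monte Carlo~\citep{giles} and nested variance reduction~\citep{zxg}.
Our memory model resembles the linear buffers used for private continual counting~\citep{dmpst,ap}.
There, \citet{dmpst} obtain variance $\BigO(m^{1/3})$ with one buffer, which parallels our upper bound at $p=2$ and $s=1$, and compute numerical lower bounds for time-invariant buffers.
Partitioning a path greedily by its $p$-variation is standard in rough path theory~\citep{fv}.

\section{The dynamic estimation problem with bounded memory}

We use the setting of \citet{gks}.
There is a normed space $V$, a linear map $L:V\to\R$, and a sequence $v_1,\dots,v_m$ in the unit ball, with $v_0=0$.
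The map is accessed only through an unbiased estimator $\Est(u,k)$ of $L(u)$, which costs budget $k$ and uses independent randomness on each call.
The estimator is {\bf norm-concentrated}: for constants $c_1,c_2,c_3\ge0$,
\[
\Exp\, e^{\lambda(\Est(u,k)-L(u))}\le e^{\lambda^2c_1^2\|u\|^2/(2k)}
\qquad\text{whenever}\qquad |\lambda|<\frac k{c_2\|u\|+c_3}.
\]
An algorithm outputs $\tilde L_t$ at step $t$, and it {\bf succeeds} if $|\tilde L_t-L(v_t)|\le\epsilon$ for all $t\in[m]$.

In place of known step sizes, the algorithm is given {\bf distance bounds} $d(a,b)\ge\|v_b-v_a\|$ for $a<b$.
We assume they have {\bf $p$-variation} at most $\Gamma$, meaning that
\begin{equation}\label{eq:var}
\sum_r d(t_{r-1},t_r)^p\le\Gamma
\qquad\text{for all}\qquad 0\le t_0<t_1<\dots\le m.
\end{equation}
For exact distances and $p=1$, the least such $\Gamma$ is the path length.
Throughout, $p>1$ and $1\le\Gamma\le m$.
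The following definition limits which inputs can be passed to $\Est$.

\begin{definition}[Register Algorithm]
An algorithm has {\bf $s$ registers} if it maintains subspaces $M_t\subseteq V$ of dimension at most $s$, starting from $M_0=\{0\}$, as follows.
At step $t$ it may make any number of queries to elements of
\[
W_t=M_{t-1}+\spn(v_t),
\]
after which it outputs $\tilde L_t$ and selects $M_t\subseteq W_t$.
Every choice may depend on its coins and on all earlier responses.
It has {\bf $s$ checkpoints} if it stores at most $s$ elements of the sequence itself.
\end{definition}

Registers can hold checkpoints, moving averages, or any other linear summaries.
Our bounds are stated in terms of
\begin{equation}
\kappa=\Big(1+2\sum_{j=1}^s(p-1)^{-j}\Big)^{-1},\qquad
T=\frac m\Gamma,\qquad \Lambda=T^\kappa,\qquad
\Phi=\Gamma\Lambda=m^\kappa\Gamma^{1-\kappa}.
\end{equation}
Both proofs use the radii $\rho_j=\Lambda^{-\sum_{l=1}^j(p-1)^{-l}}$ for $0\le j\le s$.
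These satisfy $1=\rho_0\ge\dots\ge\rho_s$ and
\begin{equation}\label{eq:radii}
\rho_{j-1}\rho_j^{1-p}=\Lambda\quad(1\le j\le s)
\qquad\text{and}\qquad T\rho_s^2=\Lambda.
\end{equation}

\begin{table}[t]
\centering
\caption{The exponent of $m$ in the cost for bounded $p$-variation.
The path length can be as large as $m^{1-1/p}\Gamma^{1/p}$, which gives the exponent of the one-checkpoint algorithm of \citet{gks}.
The other columns give the optimal exponent $\kappa$.}
\label{tab:exponents}
\medskip
\begin{tabular}{@{}lcccccc@{}}
\toprule
& \textbf{Path-length bound} & $s=0$ & $s=1$ & $s=2$ & $s=3$ & $s\to\infty$\\
\midrule
$p=3/2$ & $1/3$ & $1$ & $1/5$ & $1/13$ & $1/29$ & $0$\\
$p=2$ & $1/2$ & $1$ & $1/3$ & $1/5$ & $1/7$ & $0$\\
$p=3$ & $2/3$ & $1$ & $1/2$ & $2/5$ & $4/11$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dynamic estimation with $s$ checkpoints}

We use the algorithm AdaDeltaShift of \citet{gks} as a subroutine.
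In this subsection, hidden constants depend only on $c_1$ and $c_2$, and $\delta\le\frac12$.

\begin{lemma}[{\citealp[Theorem~1]{gks}}, rescaled]\label{lem:ada}
Let $y_0=0$, $\|y_i\|\le R$, and $\alpha_i\ge\|y_i-y_{i-1}\|$ for $i\in[m]$.
At step $i$, AdaDeltaShift queries only $y_i-(1-\gamma_i)y_{i-1}$, where $\gamma_i=\min\{1,\alpha_i/R\}$.
With probability at least $1-\delta$ it estimates every $L(y_i)$ within $\epsilon$, and its budget is
$\BigO\big(\big(\frac R{\epsilon^2}\sum_i\alpha_i+m+\frac{c_3m}\epsilon\big)\log\frac m\delta\big)$.
\end{lemma}

Their statement has $R=1$ and budget $\BigO\big(\big(\big(\frac{c_1^2}{\epsilon^2}+\frac{c_2}\epsilon\big)\sum_i\alpha_i+\frac{c_3m}\epsilon\big)\log\frac m\delta+m\big)$.
To obtain the lemma, apply it to the norm $\|\cdot\|/R$, for which the constants are $Rc_1,Rc_2,c_3$.
We may cap each $\alpha_i$ at $2R$, and then $\alpha_i/\epsilon\le1+2R\alpha_i/\epsilon^2$ absorbs the $c_2$ term.

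The leading cost is the product of a radius and a path length.
Algorithm~\ref{alg:nested} splits the sequence into $s+1$ parts for which these products are balanced.

\begin{theorem}[Dynamic Sample Complexity, upper bound]\label{thm:upper}
Algorithm~\ref{alg:nested} has $s$ checkpoints, and each of its queries combines at most three elements of the sequence.
Under~\eqref{eq:var}, it succeeds with probability at least $1-\delta$ using a total budget of
\[
\BigO\left((s+1)^3\left(\frac\Phi{\epsilon^2}+m+\frac{c_3m}\epsilon\right)\log\frac{(s+1)m}\delta\right).
\]
\end{theorem}

The constant does not depend on $p$, so taking $s=1$ and $p\to1$ recovers the leading term of the path-length bound.
Table~\ref{tab:exponents} shows the gain for larger $p$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{NestedDeltaShift}\label{alg:nested}
\KwIn{sequence $v_1,\dots,v_m$, distance bounds $d$, radii $\rho_0,\dots,\rho_s$, accuracy $\epsilon$, failure probability $\delta$}
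for $j\in[s+1]$, start a copy $\mathcal A_j$ of AdaDeltaShift with radius $2\rho_{j-1}$, accuracy $\frac\epsilon{s+1}$, and failure probability $\frac\delta{s+1}$\;
$t_0,\dots,t_s\gets0$ and $\beta_0\gets0$\tcp*{checkpoint times}
\For{$i=1,\dots,m$}{
\For{$j=1,\dots,s$}{
\leIf{$d(t_j,i)>\rho_j$}{$\beta_j\gets d(t_j,i)$ and $t_j\gets i$}{$\beta_j\gets0$}
pass $v_{t_j}-v_{t_{j-1}}$ to $\mathcal A_j$ with step bound $\beta_j+\beta_{j-1}$\;
}
pass $v_i-v_{t_s}$ to $\mathcal A_{s+1}$ with step bound $4\rho_s$\;
$\tilde L_i\gets$ the sum of the $s+1$ current estimates\;
discard all elements except $v_{t_1},\dots,v_{t_s}$\;
}
\KwOut{estimates $\tilde L_1,\dots,\tilde L_m$}
\end{algorithm}

\begin{proof}
After the updates at step $i$, we have $\|v_i-v_{t_j}\|\le\rho_j$ for $0\le j\le s$.
By the triangle inequality, all radii and step bounds given to the copies are therefore valid.
The $s+1$ inputs sum to $v_i$, so success follows from Lemma~\ref{lem:ada} and a union bound.

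For $j\le s$, the current and previous inputs of $\mathcal A_j$ lie in the span of $v_i$ and the old checkpoints $j-1$ and $j$.
The copy $\mathcal A_{s+1}$ has $\gamma_i=1$, so it never queries its previous input.
Hence $s$ checkpoints suffice.

Each nonzero $\beta_j$ exceeds $\rho_j$, and by~\eqref{eq:var} the sum of $\beta_j^p$ over time is at most $\Gamma$.
The sum of $\beta_j$ over time is thus at most $\Gamma\rho_j^{1-p}$.
The same bound holds for $\beta_{j-1}$, since $\rho_{j-1}\ge\rho_j$.
By~\eqref{eq:radii}, the radius times the sum of step bounds is at most $4\Gamma\rho_{j-1}\rho_j^{1-p}=4\Phi$ for $\mathcal A_j$, and it is $8m\rho_s^2=8\Phi$ for $\mathcal A_{s+1}$.
Summing the budgets from Lemma~\ref{lem:ada} gives the result.
\end{proof}

The distances need not be known if the norm has an auto-concentrated estimator in the sense of \citet[Section~2.2]{gks}.
Such an estimator gives all $sm$ required distances within a factor of two, at an added budget of $\BigO(sm\log\frac{(s+1)m}\delta)$ for fixed estimator constants.
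Conditioned on these estimates being correct, the proof applies with the leading term multiplied by $2^p$.

\subsection{A lower bound for $s$ registers}\label{sec:lower}

We prove the lower bound for a stronger oracle.
Let $V$ be Euclidean, and call $\xi$ a {\bf standard Gaussian functional} if it is linear and takes independent $N(0,1)$ values on an orthonormal basis of $V$.
A {\bf Gaussian sample} at step $t$ draws a fresh $\xi$ and reveals $L+\xi$ on all of $W_t$.
Averaging $k$ samples at one point gives a norm-concentrated estimator with $c_1=1$ and $c_2=c_3=0$.
A lower bound on the number of Gaussian samples is therefore a lower bound on the budget.

\begin{theorem}[Dynamic Sample Complexity, lower bound]\label{thm:lower}
For every $p>1$ there is $c(p)>0$ with the following property.
Let $s\ge0$, $1\le\Gamma\le m$, $\epsilon>0$, and $0<\delta\le\frac1{10}$.
There are a Euclidean space $V$, a fixed sequence with $\|v_t\|\le\frac13$ for which $d(a,b)=2\|v_b-v_a\|$ satisfies~\eqref{eq:var}, and a distribution over $L$, such that every algorithm with $s$ registers that takes at most
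\[
\frac{c(p)}{(s+1)^7}\cdot\frac\Phi{\epsilon^2}\log\frac\Phi\delta
\]
Gaussian samples fails with probability greater than $2\delta$.
\end{theorem}

Since $\Phi\ge m^\kappa$, we have $\log\frac\Phi\delta\ge\kappa\log\frac m\delta$.
For fixed $p$ and $s$, the two theorems thus match up to constants once $\Phi/\epsilon^2\ge m+c_3m/\epsilon$.
The sequence is fixed, so the algorithm may even know it in advance.
The spare factors of two are used in the applications.

The idea is a dimension count.
At any time, consider the averages of the most recent coordinates over $s+2$ different time scales.
They are linearly dependent on $W_t$, and the same dependence holds on every later $W_{t'}$.
Some short-scale perturbation of $L$ is therefore indistinguishable, from then on, from a long-scale one, which is much harder to detect.
Averaging many such perturbations also hides them at earlier times.

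\paragraph{The hard instance.}
Write $\ip\cdot\cdot$ and $|\cdot|_q$ for the usual dot product and $\ell_q$ norms on $\R^m$, and $\one_J$ for the indicator of $J$.
We take $V=\R^m$ with the following norm, constructed in Appendix~\ref{app:norm}.

\begin{lemma}[Interval Norm]\label{lem:norm}
For every $p>1$ there is $K=K(p)\ge1$ such that each $\R^m$ has a Euclidean norm satisfying
\[
\|\one_J\|\le K|J|^{1/p}
\qquad\text{and}\qquad
|\ip{\one_J}u|\le K|J|^{1-1/p}\|u\|
\]
for all intervals $J\subseteq[m]$ and all $u$.
For $p=2$, it is the usual norm.
\end{lemma}

Define time scales $b_j=T\rho_j^p$ for $0\le j\le s$, so that $T=b_0\ge\dots\ge b_s$.
We have $b_s=\Lambda^{1+(2-p)\sum_{l=1}^s(p-1)^{-l}}\ge1$, because the sum is below $1/(p-2)$ when $p>2$.
Set $\ell_j=\lceil b_j/2\rceil\in[b_j/2,b_j]$ and $\ell_{s+1}=1$.

Divide $[m]$ into consecutive {\bf phases} of length $\ell=2\ell_0-1$, the last possibly shorter.
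Note that $T/2\le\ell\le\min\{2T,m\}$, so there are at most $4m/T$ phases.
Let $J_t$ be the part of the phase of $t$ up to and including $t$, and define
\begin{equation}\label{eq:instance}
v_t=\eta\one_{J_t},\qquad \eta=\frac{T^{-1/p}}{6K},\qquad
L(u)=\ip\theta u,\qquad \theta\sim N(0,\tau^2I),\qquad \tau=\frac{3(s+1)\epsilon}\eta.
\end{equation}
Then $\|v_t\|\le K\eta\ell^{1/p}\le\frac13$.
An increment from $a$ to $b$ within a phase has $p$th power at most $(K\eta)^p(b-a)$, where we count time $0$ in the first phase.
Any subsequence has at most $m/\ell$ other increments, each with $p$th power at most $(2K\eta)^p\ell$.
The total is at most $(3K\eta)^pm=2^{-p}\Gamma$, as required.

Every element of $W_t$ is supported on $[t]$.
Writing $u_{\le a}$ for $u$ with the coordinates after $a$ set to zero, we also have
\begin{equation}\label{eq:trunc}
u\in W_t\ \text{ and }\ a\le t\quad\Longrightarrow\quad u_{\le a}\in W_a.
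\end{equation}
This follows by induction on $t$, since $W_{t+1}\subseteq W_t+\spn(v_{t+1})$ and $(v_{t+1})_{\le a}\in\{0,v_a\}$.

The information that one sample at step $t$ carries about a perturbation $w$ of $\theta$ is
\[
I_t(w)=\max\{\ip wu^2:u\in W_t,\ \|u\|\le1\}.
\]
The next lemma is deterministic.
It applies to every run, however the registers and budgets were chosen.

\begin{lemma}[Hidden Perturbations]\label{lem:hidden}
There is $D=\BigO(K^4(s+1)^6)$, with $D\ge1$, such that the following holds.
Consider a run with $s$ registers that takes $k_t$ samples at step $t$, where $\sum_tk_t\le Q$.
There are at least $\Phi/D$ disjoint intervals $J$, each supporting a vector $w$ with
\[
\ip w{v_{\max J}}=1,\qquad
|w|_1\le\frac{2(s+1)}\eta,\qquad
\sum_{t\le\max J}k_tI_t(w)\le\frac{DQ}\Phi.
\]
\end{lemma}

\begin{proof}
Write $S=s+1$, and call $a\in[m]$ a {\em cut} if $|J_a|\ge\ell_0$.
Each full phase has $\ell_0$ cuts, each phase has fewer than $\ell_0$ other times, and there is at least one full phase.
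Hence there are at least $m/3$ cuts.

{\em Step 1: one perturbation for each cut.}
Fix a cut $a$, and let $\phi_l^a=\one_{(a-\ell_l,a]}/\ell_l$ for $0\le l\le s+1$.
These vectors are supported in $J_a$, and Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:avg}
|\ip{\phi_l^a}u|\le K\ell_l^{-1/p}\|u\|.
\end{equation}
Since $\dim W_a\le s+1$, some nonzero $(\lambda_0,\dots,\lambda_{s+1})$ satisfies
\begin{equation}\label{eq:relation}
\sum_{l=0}^{s+1}\lambda_l\ip{\phi_l^a}u=0
\end{equation}
for all $u\in W_a$.
By~\eqref{eq:trunc}, this also holds for all $u\in W_t$ with $t\ge a$.
Taking $u=v_a$ shows that $\sum_l\lambda_l=0$.
The tail sum $\sum_{l>j}\lambda_l$ of largest absolute value is therefore nonzero and occurs at some $j\in\{0,\dots,s\}$.
We call this $j$ the {\em type} of $a$.

Rescale so that this tail sum equals one.
Each $\lambda_l$ is a difference of two tail sums, so $|\lambda_l|\le2$.
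Define
\[
w^a=\sum_{l>j}\lambda_l\phi_l^a.
\]
This vector is supported on $(a-\ell_{j+1},a]$, its entries sum to one, and $|w^a|_1\le2S$.
For $t\ge a$ and $u\in W_t$, equations~\eqref{eq:relation} and~\eqref{eq:avg} give
\begin{equation}\label{eq:after}
|\ip{w^a}u|=\Big|\sum_{l\le j}\lambda_l\ip{\phi_l^a}u\Big|\le2SK\ell_j^{-1/p}\|u\|.
\end{equation}
Now fix $t$ and $u\in W_t$, and consider cuts $a>t$.
Since $u$ is supported on $[t]$, we have $\ip{\phi_l^a}u\ne0$ for at most $\ell_l-1$ of them.
Using $\ell_{s+1}=1$, we obtain
\begin{equation}\label{eq:before}
\sum_{a>t\text{ of type }j}|\ip{w^a}u|
\le2K\sum_{l>j}(\ell_l-1)\ell_l^{-1/p}\|u\|
\le\begin{cases}2SK\ell_{j+1}^{1-1/p}\|u\|&\text{if }j<s,\\0&\text{if }j=s.\end{cases}
\end{equation}

{\em Step 2: grouping the cuts.}
Fix a type $j$ shared by at least $m/(3S)$ cuts, and let $x=T\rho_j^2/\Lambda$.
By~\eqref{eq:radii},
\begin{equation}\label{eq:x}
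x=b_j^{1/p}b_{j+1}^{1-1/p}\quad\text{if }j<s,
\qquad\text{and}\qquad x=1\quad\text{if }j=s.
\end{equation}
In both cases $1\le\ell_{j+1}\le x\le T$.
Put $g=\lceil x/(24S)\rceil\le x$.
Within each phase, divide the cuts of type $j$, in order, into groups of $g$, and discard the remainder.
At most $(g-1)\cdot4m/T\le m/(6S)$ cuts are discarded, so there are at least $m/(6Sx)$ groups.

Keep every $(25S)$th group, starting with the first.
The number kept is
\begin{equation}\label{eq:count}
H\ge\frac m{150S^2x}=\frac\Phi{150S^2\rho_j^2}.
\end{equation}
To a kept group $a_1<\dots<a_g$, associate
\[
J=(a_1-\ell_{j+1},a_g]
\qquad\text{and}\qquad
w=\frac1{\eta g}\sum_{r=1}^gw^{a_r}.
\]
At least $24Sg\ge\ell_{j+1}$ cuts separate consecutive kept groups, so these intervals are disjoint.
Each $w$ is supported on $J\subseteq J_{a_g}$, which gives $\ip w{v_{a_g}}=1$.
Also $|w|_1\le2S/\eta$.

{\em Step 3: bounding the information.}
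For any $t$, apply~\eqref{eq:after} to the cuts $a_r\le t$ and~\eqref{eq:before} to the rest.
We have $\ell_j^{-1/p}\le2b_j^{-1/p}$, and for $j<s$ equation~\eqref{eq:x} gives $\ell_{j+1}^{1-1/p}/g\le24Sb_j^{-1/p}$.
Therefore
\[
\sqrt{I_t(w)}\le\frac{2SK}\eta\cdot26S\,b_j^{-1/p}=\frac{312K^2S^2}{\rho_j}.
\]
Moreover, $I_t(w)=0$ for $t<\min J$.
At least $H/2\ge\Phi/(300S^2)$ of the disjoint intervals have $\sum_{t\in J}k_t\le2Q/H$.
For each of these, \eqref{eq:count} gives
\[
\sum_{t\le\max J}k_tI_t(w)\le\frac{2Q}H\cdot\frac{312^2K^4S^4}{\rho_j^2}\le300\cdot312^2K^4S^6\,\frac Q\Phi.
\]
The lemma follows with $D=300\cdot312^2K^4S^6$.
\end{proof}

These intervals depend on the run, so we cannot fix a perturbation in advance.
The Gaussian prior handles all of them at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lceil\Phi/D\rceil$ and $Z\sim N(0,1)$, and define $\sigma$ by $\Prob[|Z|>\epsilon/\sigma]=3\delta/N$.
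Since $3\delta/N\le0.3<\Prob[|Z|>1]$, we have $\sigma\le\epsilon$.
Using $\Prob[|Z|>z]\ge e^{-2z^2}$ for $z\ge1$, together with $N/\delta\ge10$, we get
\[
\frac{\epsilon^2}{\sigma^2}\ge\frac14\log\frac N\delta\ge\frac{\log(\Phi/\delta)}{4(1+\log D)}.
\]
It therefore suffices to consider algorithms that take at most $Q=\Phi/(2D\sigma^2)$ samples.

Call $(a,t]$ {\em hidden} if it supports a vector $w$ with $\ip w{v_t}=1$ and
\[
\Omega_t(w):=\frac{|w|_2^2}{\tau^2}+\sum_{i\le t}k_iI_i(w)\le\frac1{\sigma^2}.
\]
The intervals from Lemma~\ref{lem:hidden} are hidden, since the first term is at most $4/(9\epsilon^2)\le1/(2\sigma^2)$ and the second is at most $1/(2\sigma^2)$.
Set $t_0=0$, and let $t_r$ be the least $t$ for which $(t_{r-1},t]$ is hidden.
This is a stopping time, because $\Omega_t$ is determined by the run through step $t$.
A hidden interval remains hidden when extended to the left.
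By induction, $t_r$ is at most the right endpoint of the $r$th interval from Lemma~\ref{lem:hidden}, so $t_1,\dots,t_N$ exist in every run.

A sample at step $i$ consists of the values $\ip\theta u$ on an orthonormal basis of $W_i$, each with independent $N(0,1)$ noise.
The sum of $\ip wu^2$ over this basis is $I_i(w)$.
Condition on the algorithm's coins, on its observations through step $t_r$, and on $\theta_1,\dots,\theta_{t_{r-1}}$.
By Lemma~\ref{lem:posterior} in Appendix~\ref{app:gauss}, $L(v_{t_r})$ is then Gaussian with variance at least $\sigma^2$.
The conditioning fixes $\tilde L_{t_r}$, so this estimate errs by more than $\epsilon$ with probability at least $3\delta/N$.
It also determines whether the estimates at $t_1,\dots,t_{r-1}$ were accurate.
Hence the algorithm succeeds with probability at most $(1-3\delta/N)^N\le e^{-3\delta}<1-2\delta$.
\end{proof}

Because $\kappa>0$ for all $p>1$, no fixed number of registers allows path length to be replaced by $p$-variation.
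Both theorems lose only polynomial factors in $s$, so they also show how fast memory must grow.

\begin{corollary}[Memory Thresholds]\label{cor:threshold}
Let $\Gamma=1$, $\delta=\frac1{10}$, and $\epsilon\le1/m$, and fix $C\ge5$.
As $m\to\infty$, the least number of registers for which a budget of $\epsilon^{-2}\log^Cm$ always suffices is
\[
(1+o(1))\frac{\log\log m}{\log\frac1{p-1}}\quad\text{if }1<p<2,
\qquad\text{and}\qquad
\Theta\Big(\frac{\log m}{\log\log m}\Big)\quad\text{if }p=2.
\]
\end{corollary}

\begin{proof}
We have $1/\kappa=\Theta((p-1)^{-s})$ for $1<p<2$, and $1/\kappa=2s+1$ for $p=2$.
If $s\le\log m$, Theorem~\ref{thm:lower} forces $1/\kappa=\Omega(\log m/\log\log m)$, which gives both lower bounds.
For the upper bounds, apply Theorem~\ref{thm:upper} with $s=\lceil\log\log m/\log\frac1{p-1}\rceil$ and $s=\lceil\log m/\log\log m\rceil$, respectively.
\end{proof}

\section{Application: Dynamic estimation of matrix traces}\label{sec:trace}

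We now take $V=\R^{n\times n}$ with the Frobenius norm and $L=\tr$, and drop the requirement of using a given estimator.
At step $t$, an algorithm may compute {\bf matrix-vector products} (MVPs) of any matrices in $W_t$ with any probe vectors.
It may store and reuse all probes and responses.

We call the sequence {\bf reactive} if $A_t$ may depend on the probes used before step $t$, subject to $\|A_t\|_F\le1$ and to distance bounds that are fixed in advance and satisfy~\eqref{eq:var}.
Such dependence can arise when the Hessian-vector products used for monitoring also drive the optimizer.

\begin{corollary}[Dynamic Trace Estimation, $s$ registers]\label{cor:trace}
Fix $p>1$ and $s\ge0$, and let $\delta\le\frac1{10}$ and $\epsilon^2\le\Phi/m$.
For all sufficiently large $n$, the optimal number of MVPs with which an $s$-register algorithm succeeds with probability at least $1-\delta$ on every reactive sequence is $\Theta\big(\frac\Phi{\epsilon^2}\log\frac m\delta\big)$.
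\end{corollary}

\begin{proof}
For the upper bound, run Algorithm~\ref{alg:nested} with Hutchinson's estimator, which is norm-concentrated with $c_3=0$~\citep[Section~3]{gks}.
Since $d$ is fixed, all damping factors and budgets are deterministic.
The proof of Lemma~\ref{lem:ada} uses independence only to multiply bounds on moment generating functions.
With fresh probes these bounds hold conditionally on the past, so the tower rule gives the same guarantee.

For the lower bound, take the instance~\eqref{eq:instance} for accuracy $2\epsilon$, with $d(a,b)=2\|v_b-v_a\|$.
Consider an algorithm that makes at most $Q$ products.
Let $G(u)$ be a symmetric matrix, linear in $u\in\R^m$, whose entries on and above the diagonal are independent standard Gaussian functionals, scaled by $1/\sqrt2$ off the diagonal.
Let $\Pi_i$ be the projection onto the orthogonal complement of all probes used before step $i$, and let $e_i$ be the $i$th coordinate vector of $\R^m$.
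Define
\[
A(u)=\frac1n\sum_iu_i\,\Pi_i\big(G(e_i)+\theta_iI\big)\Pi_i
\qquad\text{and}\qquad A_t=A(v_t).
\]
The algorithm's linear combinations of $A_1,\dots,A_t$ are images under $A$ of the same combinations of $v_1,\dots,v_t$, so we identify $W_t$ with a subspace of $\R^m$.

Let $n\to\infty$ with all other parameters fixed.
Each matrix $\Pi_iG(e_i)\Pi_i-G(e_i)$ has rank at most $2Q$, and its spectral norm is $\BigO(\sqrt n)$ with probability $1-o(1)$.
It follows that $\tr A(u)\to L(u)$ and $\|A(u)\|_F\to\|u\|/\sqrt2$ in probability, for each fixed $u$.
So with probability $1-o(1)$, the sequence is admissible and $|\tr A_t-L(v_t)|\le\epsilon$ for all $t$.
If a step would violate the distance bounds, we switch to an admissible continuation.
One exists by Kirszbraun's extension theorem, applied to the $2$-Lipschitz map $v_a\mapsto A_a$ on earlier times.

It remains to simulate each product using at most one Gaussian sample.
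Orthonormalize the probes as they arrive.
For each resulting direction $q$, introduced at step $a$ say, we generate the whole linear map $u\mapsto A(u)q$ on $W_a$.
This answers all later queries along $q$: since $\Pi_iq=0$ for $i>a$, we have $A(u)q=A(u_{\le a})q$, and $u_{\le a}\in W_a$ by~\eqref{eq:trunc}.

For a new direction $q$ at step $t$, the components of $A(u)q$ along earlier directions are known by symmetry.
Let $\Pi$ project off $q$ and all earlier directions.
For $u\in W_t$, the remaining components are
\[
q^\top A(u)q=\tfrac1n\big(L(u)+q^\top G(u)q\big)
\qquad\text{and}\qquad
\Pi A(u)q=\tfrac1n\Pi G(u)q.
\]
By Lemma~\ref{lem:goe}, the first is a fresh Gaussian sample divided by $n$, and the second is independent noise with a known law.
We obtain an $s$-register algorithm with accuracy $2\epsilon$, at most $Q$ samples, and failure probability at most $\delta+o(1)$.
Theorem~\ref{thm:lower} completes the proof.
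\end{proof}

\section{Application: Dynamic estimation of integrals}\label{sec:integration}

We next take $V=L^2(P)$ and $L(f)=\Exp_{X\sim P}[f(X)]$, with $\|f_t\|_\infty\le1$.
A {\bf fresh sample} draws $X\sim P$ and reveals only the values at $X$ of the current function and all checkpoints.
This models evaluation on a stream of data that is not retained.

\subsection{Function integration}

All queries of Algorithm~\ref{alg:nested} have supremum norm at most four.
On such functions, Bernstein's inequality shows that the Monte Carlo average is norm-concentrated with absolute constants~\citep[Section~4]{gks}.
Theorem~\ref{thm:upper} therefore applies, and its leading term is optimal.

\begin{corollary}[Dynamic Monte Carlo Integration, $s$ checkpoints]\label{cor:mc}
Fix $p>1$ and $s\ge0$, and let $\delta\le\frac1{10}$.
For all $\epsilon$ sufficiently small in terms of the other parameters, the optimal number of fresh samples for success with probability at least $1-\delta$ under~\eqref{eq:var}, using $s$ checkpoints, is $\Theta\big(\frac\Phi{\epsilon^2}\log\frac m\delta\big)$.
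\end{corollary}

\begin{proof}
For the lower bound, take $v_t$ and $L$ from~\eqref{eq:instance} for accuracy $2\epsilon$.
Let the sample point be a standard Gaussian functional $\xi$, and set $f_t(\xi)=\sin(L(v_t)+\xi(v_t))$.
One Gaussian sample then simulates one fresh sample.

As $\epsilon\to0$, with probability $1-o(1)$ we have $|L(u)|\le\|u\|$ for all $u$.
On this event, $\|f_b-f_a\|_2\le\sqrt2\|v_b-v_a\|$ and $|L(v_t)|\le\frac13$.
Since $\Exp f_t=e^{-\|v_t\|^2/2}\sin L(v_t)$, an $\epsilon$-accurate estimate of $\Exp f_t$ determines $L(v_t)$ within $e^{1/18}\epsilon/\cos\frac13\le2\epsilon$.
Now apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Classifier accuracy}

\citet{gks} propose tracking evaluation metrics during training as a use of dynamic integration.
Let $f_t\in\{0,1\}$ indicate the errors of the $t$th classifier, with $f_0=0$.
Suppose we know bounds $\omega_t\ge\Prob[f_t\ne f_{t-1}]$ on the {\bf churn} at each step, with $\sum_t\omega_t\le\Gamma$.
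The path-length bound scales with $\sum_t\sqrt{\omega_t}$, which can equal $\sqrt{m\Gamma}$.
The optimal rate is smaller, even with one checkpoint.

\begin{corollary}[Dynamic Accuracy Estimation, $s$ checkpoints]
Fix $s\ge0$ and let $\delta\le\frac1{10}$.
For all $\epsilon$ sufficiently small in terms of the other parameters, the optimal number of fresh samples for success with probability at least $1-\delta$ under total churn $\Gamma$, using $s$ checkpoints, is
\[
\Theta\left(\frac{m^{1/(2s+1)}\,\Gamma^{2s/(2s+1)}}{\epsilon^2}\log\frac m\delta\right).
\]
\end{corollary}

\begin{proof}
We have $\|f_b-f_a\|_2^2=\Prob[f_b\ne f_a]\le\sum_{a<t\le b}\omega_t$.
These distance bounds satisfy~\eqref{eq:var} with $p=2$, so Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $v_t$ and $L$ from~\eqref{eq:instance} with $p=2$, and let $\epsilon\to0$.
With probability $1-o(1)$, every $|\theta_i|$ is at most $\eta$.
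A sample point consists of an independent switching time for each phase.
It equals $i$ with probability $\eta^2+\eta\theta_i$ for each $i$ in the phase, and is infinite otherwise.
Let $f_t=1$ exactly when the switching time of the phase of $t$ is at most $t$.
Then $\Exp f_t=\eta^2|J_t|+L(v_t)$.
The numbers $\omega_t=2\|v_t-v_{t-1}\|^2$ are valid churn bounds, and they sum to at most $\Gamma$.

Suppose an algorithm takes at most $Q=c\,\Phi\epsilon^{-2}\log\frac m\delta$ fresh samples.
We supply them in batches of $B=\lceil Q/m\rceil$, discarding unused samples at the end of each step.
At most $2m$ batches are needed.

Within each phase, the start of the phase and the times of the available functions delimit disjoint intervals $C$ with $\one_C\in W_t$.
A batch can be generated from the numbers of switching times in these intervals, by shuffling independently in each phase.
In one phase, these counts are multinomial with probabilities $\pi_C+\eta L(\one_C)$, where $\pi_C=\eta^2|C|$ and $\sum_C\pi_C\le2T\eta^2<\frac12$.

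Averaging $2B$ Gaussian samples gives independent estimates $\hat L_C\sim N(L(\one_C),|C|/(2B))$.
The vector with entries $B(\pi_C+\eta\hat L_C)$ has the same mean as the counts, and covariance $\frac B2\diag(\pi)$.
By Cauchy--Schwarz, this covariance is dominated by $B(\diag(\pi)-\pi\pi^\top)$.
We add independent Gaussian noise to make up the difference and round to integers.
Since $B\to\infty$ and $\theta\to0$ in probability, Lemma~\ref{lem:clt} shows that each batch is simulated with total variation error $o(1)$.

We obtain an $s$-register algorithm with at most $4mB\le8Q$ Gaussian samples and failure probability at most $\delta+o(1)$.
For a small enough $c=c(s)$, this contradicts Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

For every $p>1$ and every fixed number of registers, we determined the optimal cost of dynamic estimation under bounded $p$-variation, up to constants, for small $\epsilon$.
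The path-length bound can be improved polynomially with no added storage, but a polynomial dependence on the sequence length remains unless storage grows.

Our lower bounds rely on fresh randomness or on a reactive sequence.
They do not cover algorithms that reuse probes or sample points on a sequence fixed in advance.
It also remains to close the polynomial gap in $s$ between Theorems~\ref{thm:upper} and~\ref{thm:lower}, and to find the full range of $\epsilon$ in which the bounds of Section~\ref{sec:integration} hold.

\section{AI Disclosure Statement}

The results and text of this paper were produced by a large language model.

\appendix

\section{Preliminaries on Gaussian random variables}\label{app:gauss}

The following three facts are standard.
The second is the usual conditioning argument for matrix-vector lower bounds; see, for example, \citet{ser}.

\begin{lemma}[Posterior under Adaptive Sampling]\label{lem:posterior}
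Let $\theta\sim N(0,\tau^2I)$, and observe $y_r=\ip\theta{u_r}+Z_r$ with independent $Z_r\sim N(0,1)$.
Suppose each $u_r$, and the decision to stop, depends only on earlier observations and independent coins, and that the number of observations is bounded.
Let $a$ be determined by the coins and observations.
Given these and $\theta_1,\dots,\theta_a$, the variable $\ip\theta v$ is Gaussian with variance at least
\[
\frac{\ip wv^2}{|w|_2^2/\tau^2+\sum_r\ip w{u_r}^2}
\]
for every nonzero $w$ that vanishes on $[a]$.
\end{lemma}

\begin{proof}
By Bayes' rule, the posterior density is proportional to $\exp\big(-\frac{|\theta|_2^2}{2\tau^2}-\frac12\sum_r(y_r-\ip\theta{u_r})^2\big)$.
Fixing the first $a$ coordinates leaves a Gaussian whose precision matrix $F$ is the restriction of $\tau^{-2}I+\sum_ru_ru_r^\top$ to the other coordinates.
With $v$ and $w$ restricted likewise, Cauchy--Schwarz gives $v^\top F^{-1}v\ge\ip wv^2/(w^\top Fw)$.
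\end{proof}

\begin{lemma}[Adaptive Probes]\label{lem:goe}
Let $G$ be as in Section~\ref{sec:trace}.
Let $q_1,q_2,\dots$ be orthonormal, with each $q_r$ determined by independent randomness and the maps $G(\cdot)q_1,\dots,G(\cdot)q_{r-1}$.
Given this history, $q_r^\top G(\cdot)q_r$ is a standard Gaussian functional.
The coordinates of $G(\cdot)q_r$ orthogonal to $q_1,\dots,q_r$ are further independent standard Gaussian functionals, scaled by $1/\sqrt2$.
\end{lemma}

\begin{proof}
The law of $G$ is invariant under orthogonal conjugation, so we may take $q_1$ to be the first coordinate vector.
The claim for $r=1$ is then the definition of $G$.
The block of $G$ on $q_1^\perp$ is independent of the first column and has the same form in dimension $n-1$.
The result follows by induction.
\end{proof}

\begin{lemma}[Multinomial Local Limit Theorem]\label{lem:clt}
Let $B\to\infty$ and $\pi^{(B)}\to\pi$ in a fixed dimension, where $\pi$ has positive entries with sum less than one.
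Consider the cell counts from $B$ independent trials with cell probabilities $\pi^{(B)}$.
Their total variation distance from the coordinatewise rounding of $N\big(B\pi^{(B)},B(\diag(\pi)-\pi\pi^\top)\big)$ tends to zero.
\end{lemma}

\section{Construction of the interval norm}\label{app:norm}

The norm is a dyadic fractional Sobolev norm, analogous to the one induced by fractional Brownian motion with Hurst index $1/p$.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Regard $\R^m$ as a subspace of $\ell_2(\mathbb N)$.
For each dyadic interval $B$ of length at least two, let $h_B$ equal $|B|^{-1/2}$ on its left half, $-|B|^{-1/2}$ on its right half, and zero elsewhere.
These Haar vectors form an orthonormal basis of $\ell_2(\mathbb N)$.
For $\beta\in(0,1)$, define
\[
\|u\|_{(\beta)}^2=\sum_B|B|^{2\beta-1}\ip u{h_B}^2.
\]
Let $J$ be an interval.
For each length $b$, at most two intervals $B$ have $\ip{\one_J}{h_B}\ne0$, and each such coefficient has absolute value at most $\min\{b,|J|\}/\sqrt b$.
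Summing the geometric series over $b\le|J|$ and over $b>|J|$ gives
\[
\|\one_J\|_{(\beta)}^2\le2\sum_{b=2,4,8,\dots}b^{2\beta-2}\min\{b,|J|\}^2\le K_\beta^2|J|^{2\beta}
\]
for a constant $K_\beta$.
In particular, $\|\cdot\|_{(\beta)}$ is finite on $\R^m$, and so it is a Euclidean norm there.

Take $\|\cdot\|=\|\cdot\|_{(1/p)}$, which satisfies the first inequality of the lemma.
Parseval's identity and Cauchy--Schwarz give $|\ip{\one_J}u|\le\|\one_J\|_{(1-1/p)}\|u\|_{(1/p)}$, which yields the second.
Both hold with $K=\max\{1,K_{1/p},K_{1-1/p}\}$.
For $p=2$ all weights equal one, so the norm is the usual one.
\end{proof}

\end{document}
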